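\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\Eo}{E^\circ}
\newcommand{\gm}{g_{\max}}

\title{The Limit of Closed-Form Optimal Dynamic Quantizers\\ for Periodically Time-Varying SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable optimal dynamic quantizer is known in closed form for periodic plants that are minimum phase and have relative degree one at every time phase. This paper determines how far that solution extends for stabilizable single-input single-output plants. The deciding quantity is the defect, the codimension of the set of states from which the output can be stably held at zero. The known case has defect zero. For defect at most one, the least worst-case error of all stable causal quantizers is given explicitly in terms of an output-nulling feedback, and a linear quantizer of the plant's order attains it. This yields a closed form for every second-order plant with nonzero input matrices. Both properties fail for third-order plants of defect two and period $N$, even for minimum phase ones. Every formula of bounded depth, built from rational functions and sign tests, needs size $2^{\Omega(N)}$ to give the exact optimal error or an optimal linear quantizer. An optimal linear quantizer can also require order $N/2-1$. For relative degree one and any defect, a sharp product inequality bounds the unstable zeros that are compatible with a given error.
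\end{abstract}

\section{Introduction}

A dynamic quantizer rounds a control signal to the levels that an actuator accepts, and uses its memory to keep the rounding errors from accumulating at the plant output. For linear time-invariant (LTI) plants, \citet{AS08a} found the quantizer that minimizes the worst-case output error. It has a closed form and the same order as the plant, but it is stable only for minimum phase plants. Stable designs for other LTI plants use linear programming \citep{AS08b}, invariant ellipsoids \citep{SS10}, or a serial decomposition of the plant \citep{MK16}. For a time-averaged criterion, \citet{OM12} gave conditions under which a quantizer of this type is optimal among all causal converters.

\citet{Ok26} carried the closed form over to square linear periodically time-varying (LPTV) plants whose instantaneous gains $C_{k+1}B_k$ are all nonsingular. The optimal error is set by the largest gain, and the resulting quantizer is stable exactly when the plant is periodically minimum phase. That work leaves two cases without a closed form: plants whose gain vanishes at some phases only, as in multirate systems, and nonminimum phase plants. Linear programming methods for periodic $l_1$ control exist \citep{DVV92}, but they do not tell whether a formula exists or whether a quantizer of the plant's order can be optimal.

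This paper answers these questions for stabilizable single-input single-output (SISO) plants. Vanishing gains and unstable zeros are counted by one integer, called the defect, which is zero in the known case. Four results are obtained. First, the design problem is solved exactly for defect at most one, against all stable causal quantizers (Theorem~\ref{thm:one}). Second, for nonzero gains, a sharp inequality shows how far the minimum phase condition can be relaxed without losing the largest-gain bound (Theorem~\ref{thm:product}). Third, there are families of third-order plants of defect two along which attainability of that bound switches on and off exponentially often in the period. This excludes every exact formula of bounded depth and subexponential size, with no complexity-theoretic hypothesis (Theorem~\ref{thm:noform}). Fourth, optimal linear quantizers for plants of the same type can need an order proportional to the period (Theorem~\ref{thm:order}). The last two results hold in each of the two open cases separately.

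Several tools come from other subjects. The propagation of sets under bounded disturbances goes back to \citet{BR71}. The recursion behind Theorem~\ref{thm:one} is a weighted form of that of \citet{Li52}, and the volume comparison in Theorem~\ref{thm:product} follows the pattern of data-rate theorems \citep{TM04}. Parametric linear programs with exponentially many pieces are due to \citet{Mu80}, and the passage from many pieces to a bound on depth is an idea of \citet{Mul99}. The folding of a parabola used below is related to constructions of \citet{BN01} and \citet{Ya17}. What is new is that a quantization problem with three states can perform this folding arbitrarily often. Finally, \citet{DD92} showed that unstable zeros can force $l_1$-optimal LTI controllers to have high order. In Theorem~\ref{thm:order} the period does so, even without unstable zeros.

Section~\ref{sec:pre} defines the quantizers, the defect, and the meaning of a closed form. Section~\ref{sec:main} contains the four theorems and an example. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:conc} summarizes.

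\textit{Notation:} Subscripts of periodic quantities are read modulo the period $N$. For vectors, $\|\cdot\|$ is the maximum norm, $\mathrm{abs}(\cdot)$ and inequalities are componentwise, and $\one=(1,1)^\top$. The quantization interval is normalized to $d=2$, and $q$ rounds to a nearest even integer. For another interval, all errors are multiplied by $d/2$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Plants and Quantizers}

Let $P$ be the $N$-periodic plant
\[
x(k+1)=A_kx(k)+B_kv(k),\qquad y(k)=C_kx(k),\qquad x(k)\in\R^n .
\]
\begin{ass}\label{ass:1}
The input and the output are scalar, and $(A_k,B_k)$ is stabilizable.
\end{ass}
This assumption holds throughout. The \emph{gains} are $g_k:=C_{k+1}B_k$, and $\gm:=\max_k|g_k|$.

A \emph{causal quantizer} $Q$ is any sequence of maps $(u(0),\dots,u(k))\mapsto v(k)\in2\mathbb Z$. Put $\eta:=v-u$. The differences between the states and outputs of $P$ driven by $v$ and by $u$ obey
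\[
\xi(k+1)=A_k\xi(k)+B_k\eta(k),\qquad e(k)=C_k\xi(k),\qquad \xi(0)=0 .
\]
The error is $E(Q):=\sup_{u\in l_\infty}\sup_k|e(k)|$. The quantizer is \emph{stable} if $\eta$ and $\xi$ are bounded uniformly in $u$ and $k$. The infimum of $E(Q)$ over all stable causal quantizers is denoted by $\Eo$.

\begin{lemma}\label{lem:sweep}
Let $Q$ be stable and causal, and fix $u(0),\dots,u(k-1)$. The closed convex hull of the values of $\eta(k)$ contains an interval $[\kappa-1,\kappa+1]$. Hence any bound $|a+b\eta(k)|\le c$ valid for all $u(k)$ implies $|a+b\kappa|+|b|\le c$. In particular, $\Eo\ge\gm$.
\end{lemma}
\begin{proof}
Since $\eta(k)\equiv-u(k)\pmod 2$, its values meet every residue class, so they fit in no interval shorter than $2$. The last claim follows from $e(k+1)=C_{k+1}A_k\xi(k)+g_k\eta(k)$.
\end{proof}

A \emph{linear quantizer} of order $n_\chi$ has the form used by \citet{Ok26}:
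\[
\chi(k+1)=\A_k\chi(k)+\B_{1,k}u(k)+\B_{2,k}v(k),\qquad v(k)=q(\C_k\chi(k)+u(k)),
\]
where $\chi(0)=0\in\R^{n_\chi}$. Its coefficients need not be periodic unless so stated. Put $\tilde\A_k:=\A_k+\B_{2,k}\C_k$, and let $w(k):=v(k)-\C_k\chi(k)-u(k)\in[-1,1]$ be the rounding error.

\begin{lemma}\label{lem:lin}
A stable linear quantizer satisfies
\begin{equation}\label{eq:lin}
\eta(k)=w(k)+\sum_{j<k}\C_k\tilde\A_{k-1}\cdots\tilde\A_{j+1}\B_{2,j}\,w(j),
\end{equation}
and every finite sequence $w$ with values in $(-1,1)$ is produced by some input.
\end{lemma}
\begin{proof}
One has $\eta(k)=\C_k\chi(k)+w(k)$ and $\chi(k+1)=\tilde\A_k\chi(k)+(\B_{1,k}+\B_{2,k})u(k)+\B_{2,k}w(k)$. The two sides of \eqref{eq:lin} therefore differ by a linear function of $u$, which is bounded and hence zero. The input $u(k)=-\C_k\chi(k)-w(k)$ produces the prescribed $w$.
\end{proof}

Conversely, any $\tilde\A_k,\B_{2,k},\C_k$ in \eqref{eq:lin} are realized by taking $\B_{1,k}=-\B_{2,k}$. Every quantizer constructed below has this form, with a Schur stable monodromy matrix $\tilde\A_{N-1}\cdots\tilde\A_0$. It is thus also stable in the sense of \citet{Ok26}.

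\subsection{The Minimum Phase Solution and the Defect}

Suppose that all gains are nonzero, and put
\[
F_k:=A_k-B_kg_k^{-1}C_{k+1}A_k,\qquad \Phi_k:=F_{k+N-1}\cdots F_k .
\]
The nonzero eigenvalues of $\Phi_k$ do not depend on $k$ and are called the \emph{zero multipliers}. The quantizer $Q^*$ of \citet{Ok26} is $v(k)=q(u(k)-g_k^{-1}C_{k+1}A_k\xi(k))$. It has $E(Q^*)=\gm$ and monodromy matrix $\Phi_0$.

For arbitrary gains, $P$ is called \emph{minimum phase} if no nonzero complex trajectory with $y\equiv0$ satisfies $(x,v)(k+N)=\lambda\,(x,v)(k)$ for some $|\lambda|\ge1$. Equivalently, the system pencil of the cycled plant is nonsingular outside the open unit disk.

Let $\mathcal V_k$ be the subspace of states $\xi(k)$ from which some real input gives $e(t)=0$ for all $t>k$, with $(\xi,\eta)$ square summable. The \emph{defect} of $P$ is
\[
\nu:=\max_k\,(n-\dim\mathcal V_k).
\]
For nonzero gains, $\nu$ is the number of zero multipliers of modulus at least one, counted with multiplicity. If all $B_k$ are nonzero, then $\nu\le n-1$, because $\mathcal V_k$ contains every $\xi$ with $A_k\xi\in\R B_k$.

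\subsection{Problem Formulation}

An impossibility result needs a precise notion of closed form. A \emph{formula of size $S$ and depth $D$} starts from the list of the plant entries, of which there are at most $S$, and extends the list in $D$ rounds. Each round appends at most $S$ numbers. Each of them is a quotient of two polynomials of degree at most $S$ in the numbers listed before that round, with nonzero denominator. The polynomials may have any number of terms and any real coefficients. They may also be selected in any way according to the signs ($-$, $0$, $+$) of the numbers already listed. The result is read from the last round.

Matrix products over a period, inverses, determinants, absolute values and maxima each take at most two rounds and polynomial size. In particular, $Q^*$ and $\gm$ are given by formulas of bounded depth and of size polynomial in $N$. Such formulas are called \emph{closed forms}.

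\begin{prob}
Under Assumption~\ref{ass:1}, determine for which defects $\Eo$ and an optimal stable quantizer can be given in closed form, and for which defects a linear quantizer of order $n$ is always optimal.
\end{prob}

\section{Main Results}\label{sec:main}

\subsection{Optimal Quantizer for Defect at Most One}

A \emph{reduction} of $P$ consists of periodic row vectors $\psi_k,L_k$ and scalars $a_k,c_k$ such that $\bar A_k:=A_k+B_kL_k$ satisfies
\[
\psi_{k+1}\bar A_k=a_k\psi_k,\qquad C_{k+1}\bar A_k=c_k\psi_k,
\]
and $\bar A_{N-1}\cdots\bar A_0$ is Schur stable on $\ker\psi_0$. If $\psi_k=0$, set $a_k=c_k=0$.

Every plant with $\nu\le1$ has a reduction. Choose $\psi_k$ with $\ker\psi_k=\mathcal V_k$. Among the trajectories in the definition of $\mathcal V_k$, the one of least $l_2$ norm depends linearly on its initial state, and its tail is again of least norm. It is therefore generated by a periodic linear feedback on $\mathcal V_k$, and any linear extension of this feedback serves as $L_k$. For $n=2$ and nonzero $B_k$, an explicit reduction is
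\begin{equation}\label{eq:two}
\psi_k\xi=\det[\,A_k\xi\ \ B_k\,],\qquad L_k=-\ell_kA_k,
\end{equation}
where $\ell_k$ is any row with $\ell_kB_k=1$, such as $B_k^\top/(B_k^\top B_k)$. Indeed, $\bar A_k$ then vanishes on $\ker\psi_k$.

Put $b_k:=\psi_{k+1}B_k$, $\zeta(k):=\psi_k\xi(k)$ and $\tilde\eta(k):=\eta(k)-L_k\xi(k)$. Then
\begin{equation}\label{eq:red}
\zeta(k+1)=a_k\zeta(k)+b_k\tilde\eta(k),\qquad e(k+1)=c_k\zeta(k)+g_k\tilde\eta(k).
\end{equation}
If all $b_k$ vanish, the input does not act on $\zeta$. Stabilizability thus gives
\begin{equation}\label{eq:stab}
b_0=\dots=b_{N-1}=0\quad\Longrightarrow\quad|a_0\cdots a_{N-1}|<1 .
\end{equation}
Define
\[
(\alpha_k,\beta_k,\gamma_k):=
\begin{cases}
(|a_k-b_kc_k/g_k|,\ |b_k/g_k|,\ 2|b_k|), & g_k\ne0,\\
(0,0,0), & g_k=0,\ b_k\ne0,\\
(|a_k|,0,0), & g_k=b_k=0.
\end{cases}
\]
For $j\le k$, let $\Pi_{k,j}:=\alpha_{k-1}\cdots\alpha_j$, with $\Pi_{k,k}=1$. Put $\bar\alpha:=\Pi_{N,0}$ and
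\[
X_{k,j}:=\Pi_{k,j}|b_{j-1}|+\sum_{i=j}^{k-1}\Pi_{k,i+1}\gamma_i,\qquad
Y_{k,j}:=\sum_{i=j}^{k-1}\Pi_{k,i+1}\beta_i .
\]
Let $J_k:=\{k-N+1,\dots,k\}$. If $\bar\alpha<1$, add to $J_k$ the index $-\infty$, which stands for the limits
\[
X_{k,-\infty}=\frac{X_{k,k-N}-\bar\alpha|b_{k-1}|}{1-\bar\alpha},\qquad
Y_{k,-\infty}=\frac{Y_{k,k-N}}{1-\bar\alpha}.
\]
If $\bar\alpha\ge1$, then $Y_{j+N,j}>0$. Otherwise all $\alpha_k$ would be positive and all $\beta_k$ zero, so that $b_k=0$ and $\alpha_k=|a_k|$ for all $k$, contrary to \eqref{eq:stab}.

\begin{theorem}\label{thm:one}
Let $P$ satisfy Assumption~\ref{ass:1} and have defect at most one. For any reduction,
\begin{equation}\label{eq:formula}
\Eo=\max\left\{\gm,\ \ \max_{k:\,g_k=0}\ \max_{j\in J_k}\frac{|c_k|X_{k,j}}{1+|c_k|Y_{k,j}},\ \ \max_{0\le j<N}\frac{X_{j+N,j}-|b_{j-1}|}{Y_{j+N,j}}\right\},
\end{equation}
where the second term is omitted if no gain vanishes, and the third is omitted if $\bar\alpha<1$. This value is attained by the stable $N$-periodic linear quantizer of order $n$
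\begin{equation}\label{eq:Q}
\xi(k+1)=A_k\xi(k)+B_k(v(k)-u(k)),\qquad v(k)=q\big((L_k+\theta_k\psi_k)\xi(k)+u(k)\big).
\end{equation}
Here, with $R_k:=\max_{j\in J_k}(X_{k,j}-\Eo Y_{k,j})$,
\[
\theta_k=-(1-\tau_k)\frac{c_k}{g_k}-\tau_k\frac{a_k}{b_k},\qquad
\tau_k=\min\left\{1,\frac{\beta_k(\Eo-|g_k|)}{\alpha_kR_k}\right\}\qquad\text{if }b_kg_k\ne0,
\]
and $\tau_k=0$ if $\alpha_kR_k=0$. In the other cases, $\theta_k=-c_k/g_k$ if $g_k\ne0$, $\theta_k=-a_k/b_k$ if $b_k\ne0$, and $\theta_k=0$ if both vanish.
\end{theorem}

\begin{proof}
For a number $E$, put $\phi_k(R):=\alpha_kR+\gamma_k-\beta_kE$. Call $E\ge\gm$ \emph{feasible} if some periodic sequence $R_k$ satisfies
\begin{equation}\label{eq:feas}
R_{k+1}\ge\max\{|b_k|,\phi_k(R_k)\}\ \text{ for all }k,\qquad |c_k|R_k\le E\ \text{ whenever }g_k=0.
\end{equation}

\textit{Step 1: Every achievable error is feasible.}
Let $Q$ be stable and causal, and put $E=E(Q)$. Let $R_k$ be the supremum of $|\zeta(t)|$ over all inputs and all $t\equiv k \pmod N$. For each such value $\zeta$, Lemma~\ref{lem:sweep} and \eqref{eq:red} give a number $\kappa$ with
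\[
|a_k\zeta+b_k\kappa|+|b_k|\le R_{k+1},\qquad |c_k\zeta+g_k\kappa|+|g_k|\le E .
\]
Thus $R_{k+1}\ge|b_k|$, and \eqref{eq:feas} follows at once if $g_k=0$. If $g_k\ne0$, the identity
\[
(a_k-b_kc_k/g_k)\zeta=(a_k\zeta+b_k\kappa)-(b_k/g_k)(c_k\zeta+g_k\kappa)
\]
gives $\alpha_k|\zeta|\le R_{k+1}-|b_k|+\beta_k(E-|g_k|)$. This is $\phi_k(|\zeta|)\le R_{k+1}$, and taking the supremum gives \eqref{eq:feas}.

\textit{Step 2: The least feasible number.}
Put $Z_{k,j}:=X_{k,j}-EY_{k,j}=\phi_{k-1}\circ\dots\circ\phi_j(|b_{j-1}|)$. Each $\phi_k$ is continuous and nondecreasing. Hence every solution of the first inequality in \eqref{eq:feas} dominates $\sup_{j\le k}Z_{k,j}$, and this supremum is itself a periodic solution if it is finite for all $k$.

The composition of the $\phi_i$ over one period is affine with slope $\bar\alpha\ge0$, so $Z_{k,j-lN}$ is monotone in $l\ge0$. If $\bar\alpha<1$, it converges to $Z_{k,-\infty}$. If $\bar\alpha\ge1$, it is nonincreasing when $Z_{j+N,j}\le|b_{j-1}|$, and otherwise $Z_{j,j-lN}\to+\infty$. The suprema are therefore finite exactly when $E$ is at least the third term of \eqref{eq:formula}, if that term is present. They then equal $\max_{j\in J_k}Z_{k,j}$. This least solution satisfies the second inequality in \eqref{eq:feas} exactly when $E$ is at least the second term. So the right-hand side of \eqref{eq:formula} is the least feasible number.

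\textit{Step 3: Performance of \eqref{eq:Q}.}
Let $E$ be that number, and define $R_k\ge0$ and $\theta_k$ with $E$ in place of $\Eo$. Then
\begin{equation}\label{eq:inv}
|a_k+b_k\theta_k|R_k+|b_k|\le R_{k+1},\qquad |c_k+g_k\theta_k|R_k+|g_k|\le E .
\end{equation}
If $b_kg_k=0$, this is immediate from \eqref{eq:feas}. Otherwise the two left-hand sides are
\[
(1-\tau_k)\alpha_kR_k+|b_k|=\max\{|b_k|,\phi_k(R_k)\}\qquad\text{and}\qquad\tau_k\alpha_kR_k/\beta_k+|g_k|\le E .
\]
Under \eqref{eq:Q}, $\tilde\eta(k)=\theta_k\zeta(k)+w(k)$ with $|w(k)|\le1$. Induction from $\zeta(0)=0$ gives $|\zeta(k)|\le R_k$ and $|e(k)|\le E$.

\textit{Step 4: Stability.}
Put $\varrho:=\prod_k|a_k+b_k\theta_k|$. If some $b_k\ne0$, iterating \eqref{eq:inv} over one period gives $\varrho R_{k+1}+|b_k|\le R_{k+1}$, so $\varrho<1$. Otherwise $\varrho<1$ by \eqref{eq:stab}. The monodromy matrix of $\bar A_k+B_k\theta_k\psi_k$ agrees with that of $\bar A_k$ on the invariant subspace $\ker\psi_0$, and acts on the quotient as $\pm\varrho$. It is therefore Schur stable, and $\xi$ and $\eta$ are uniformly bounded.
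\end{proof}

\begin{remark}[Special cases]
For second-order plants with nonzero $B_k$, \eqref{eq:two}, \eqref{eq:formula} and \eqref{eq:Q} are closed forms, whatever the relative degree and the zeros. For nonzero gains, $\psi_{k+1}F_k=\pm\alpha_k\psi_k$, so $\bar\alpha$ is zero or the modulus of a zero multiplier. In the minimum phase case, \eqref{eq:formula} thus returns $\gm$. For $N=1$, relative degree one and a single zero $z_0$ with $|z_0|\ge1$, it returns the elementary $l_1$ interpolation value $|CB|(1+|z_0|)$.
\end{remark}

\subsection{Unstable Zeros Compatible with a Given Error}

The instability of $Q^*$ does not exclude another, stable, quantizer with the same error. The next result limits this possibility for every defect.

\begin{theorem}\label{thm:product}
Let $P$ satisfy Assumption~\ref{ass:1} and have nonzero gains. Let $M$ be the product of $\max\{1,|\lambda|\}$ over its zero multipliers $\lambda$. Every stable causal quantizer, with $E=E(Q)$, satisfies
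\begin{equation}\label{eq:product}
M\le\prod_{k=0}^{N-1}\max\left\{1,\frac{E}{|g_k|}-1\right\}.
\end{equation}
Conversely, take any nonzero gains and any $E\ge\gm$ for which the right-hand side exceeds one. Then some stable second-order plant with these gains has a stable quantizer of error $E$ and satisfies \eqref{eq:product} with equality.
\end{theorem}

\begin{proof}
\textit{Step 1: Reachable sets.}
Assume $M>1$. Factor out of $\R^n$ the spectral subspace of $\Phi_k$ for the closed unit disk. Since $F_k\Phi_k=\Phi_{k+1}F_k$, the $F_k$ induce isomorphisms $\bar F_k$ between the quotients, and $\prod_k|\det\bar F_k|=M$ in any periodic choice of bases. If $\zeta(k)$ and $p_k$ denote the classes of $\xi(k)$ and $B_k/g_k$, then
\[
\zeta(k+1)=\bar F_k\zeta(k)+p_ke(k+1).
\]
Let $\mathcal R_k$ be the closed convex hull of all values of $\zeta(t)$ with $t\equiv k \pmod N$. It is compact. For each such value, Lemma~\ref{lem:sweep} gives an interval $I\subset[-E,E]$ of length $2|g_k|$ with $\bar F_k\zeta(t)+Ip_k\subset\mathcal R_{k+1}$. Hence $\bar F_k\mathcal R_k$ lies in the compact convex set
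\[
\mathcal T_k:=\big\{z:\ z+[-1,1]\,g_kp_k\subset\mathcal R_{k+1}\big\}+[-1,1]\,(E-|g_k|)p_k .
\]
Let $U_k$ be the subspace parallel to the affine hull of $\mathcal R_k$. These inclusions give $p_k\in U_{k+1}$ and $\bar F_kU_k\subset U_{k+1}$. If $U_0$ were a proper subspace, the class of $\zeta$ modulo $U_k$ would be an unstable mode on which the input does not act. By stabilizability, $\mathcal R_0$ therefore has positive volume.

\textit{Step 2: Volumes.}
If $p_k=0$, then $\mathcal T_k=\mathcal R_{k+1}$. Otherwise consider a line parallel to $p_k$ that meets $\mathcal R_{k+1}$ in length $l$, measured in units of $p_k$. It misses $\mathcal T_k$ if $l<2|g_k|$. If $l\ge2|g_k|$, it meets $\mathcal T_k$ in length
\[
l+2E-4|g_k|\le l\max\{1,E/|g_k|-1\}.
\]
By Fubini's theorem, $|\det\bar F_k|\operatorname{vol}\mathcal R_k\le\max\{1,E/|g_k|-1\}\operatorname{vol}\mathcal R_{k+1}$. Chaining these inequalities over one period proves \eqref{eq:product}.

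\textit{Step 3: Equality.}
Take the state $(z,y)$. At phases with $E>2|g_k|$, let $y(k+1)=g_kv(k)+(E-|g_k|)z(k)$ and $z(k+1)=v(k)$. At the other phases, let $y(k+1)=g_kv(k)$ and $z(k+1)=z(k)$. A phase of the first kind exists, so the plant is stable. The static quantizer $v=q(u)$ has error $E$. Keeping $y=0$ multiplies $|z|$ by $E/|g_k|-1$ at each phase of the first kind, which gives equality.
\end{proof}

\begin{remark}[Interpretation]
A stable quantizer can attain $\gm$ only if $M\le\prod_k\max\{1,\gm/|g_k|-1\}$, and no smaller bound in terms of the gains is valid. Zero multipliers outside the closed unit disk can thus be absorbed only if some gain is less than half of the largest one.
\end{remark}

\subsection{A Family of Third-Order Plants}\label{sec:family}

The negative results concern two classes of stable third-order plants with all $B_k\ne0$ and defect two:
\begin{itemize}
\item \emph{Class I:} the plant is minimum phase, and exactly two gains per period vanish.
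\item \emph{Class II:} no gain vanishes, and two zero multipliers lie outside the closed unit disk.
\end{itemize}

A \emph{pattern} is a list of pairs $(\bar g_k,p_k)\in[0,1]\times\R^2$, $2\le k<N$, with $\max_k\bar g_k=1$. Let $0<\epsilon<1$ and $0\le\sigma\le1/2$. Put $g_k=\bar g_k$ if $\bar g_k>0$, and $g_k=\epsilon$ otherwise. The associated plant has state $(z,y)\in\R^2\times\R$ and output $y$. With $+$ marking the next value, its equations are
\begin{equation}\label{eq:plant}
\begin{aligned}
&z_1^+=z_2,\quad z_2^+=\epsilon v,\quad y^+=z_1+\sigma\epsilon v&&\text{at phases }0,1,\\
&z^+=z+g_kp_kv,\quad y^+=g_kv&&\text{at phases }k=2,\dots,N-1 .
\end{aligned}
\end{equation}
Its monodromy matrix is zero, $g_0=g_1=\sigma\epsilon$, and $\gm=1$. From here on, $z$ denotes the corresponding part of the error state. Put $\rho_j:=\epsilon\,(\eta(jN),\eta(jN+1))^\top$. Then
\begin{equation}\label{eq:readout}
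z(jN+N)=\rho_j+\sum_{k=2}^{N-1}p_k\,e(jN+k+1),\qquad
\begin{bmatrix}e(jN+1)\\ e(jN+2)\end{bmatrix}=z(jN)+\sigma\rho_j .
\end{equation}
A zero output forces a zero input at the phases $k\ge2$, together with $\rho_j+\sigma\rho_{j+1}=0$. For $\sigma=0$ the whole input vanishes, and the plant is minimum phase. For $\sigma>0$ there is a double zero multiplier $-1/\sigma$. In both cases $\mathcal V_0=\{z=0\}$. So $\sigma=0$ gives Class~I and $\sigma>0$ gives Class~II.

An \emph{allocation} for a pattern is an array $t_{ik}$, $2\le k<i<N$, such that
\[
\bar g_i+\sum_k|t_{ik}|\le1\ \text{ for all }i,\qquad
\sum_k\mathrm{abs}(\mathbf r_k)<\one,\quad\text{where }\mathbf r_k:=\bar g_kp_k-\sum_it_{ik}p_i .
\]

\begin{lemma}\label{lem:alloc}
If a pattern has an allocation, then for all small $\epsilon$ and all $\sigma\in[0,1/2]$, a stable $N$-periodic linear quantizer attains $\Eo=1$. Its order is the number of nonzero columns of $(t_{ik})$.
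\end{lemma}
\begin{proof}
Index signals by their phase within one period. Take $\eta_0=w_0$, $\eta_1=w_1$ and
\[
\eta_i=w_i-(1-\epsilon)g_i^{-1}\sum_kt_{ik}w_k,\qquad i\ge2 .
\]
This is \eqref{eq:lin} with one register for each $w_k$ that is used. Each register is overwritten once per period, so the quantizer is stable. For $i\ge2$, the next output satisfies $|g_i\eta_i|\le g_i+(1-\epsilon)(1-\bar g_i)\le1$. By \eqref{eq:readout}, the other two outputs equal $\sum_k\mathbf r_kw_k+O(\epsilon)$, which has norm below one for small $\epsilon$. Lemma~\ref{lem:sweep} gives $\Eo\ge1$.
\end{proof}

For $0<\delta\le1$, call a stable causal quantizer \emph{$\delta$-good} if, for all inputs, $\|z(N)\|\le1+\delta$ and $|e(k+1)|\le1+\delta$ for $2\le k<N$. For row vectors $\omega$, define the seminorms $h_k(\omega):=\sup_u|\omega z(k)|$.

\begin{lemma}\label{lem:good}
\textup{(i)} If $8\sigma(1+\sum_k\|p_k\|)\le\delta$, every stable causal quantizer with $E(Q)\le1+\delta/2$ is $\delta$-good.

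\textup{(ii)} Every $\delta$-good quantizer satisfies
\begin{equation}\label{eq:h}
h_k(\omega)\le h_{k+1}(\omega)+(1+\delta-2\bar g_k)\,|\omega p_k|,\qquad 2\le k<N .
\end{equation}
\end{lemma}
\begin{proof}
(i) By stability, $\bar\rho:=\sup\|\rho_j\|$ is finite. Since $E(Q)\le2$, \eqref{eq:readout} gives $\bar\rho\le2(1+\sum_k\|p_k\|)+\sigma\bar\rho$. Hence $\sigma\bar\rho\le\delta/2$, and $\|z(N)\|\le E(Q)+\sigma\bar\rho\le1+\delta$.

(ii) Fix the inputs before time $k$. Lemma~\ref{lem:sweep} gives $\kappa$ with
\[
|g_k\kappa|+g_k\le1+\delta,\qquad |\omega z(k)+g_k\kappa\,\omega p_k|+g_k|\omega p_k|\le h_{k+1}(\omega).
\]
Now use the triangle inequality and $g_k\ge\bar g_k$.
\end{proof}

\subsection{Nonexistence of a Closed Form for Defect Two}

\begin{theorem}\label{thm:noform}
Let $K\ge1$ and $N=6K+4$. Each of Classes I and II contains a family of $N$-periodic plants $P(s)$, $|s|\le1/2$, with $\gm=1$ and with entries that are polynomials in $s$ of degree at most two, such that the following hold.

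\textup{(i)} There are points $s_1<s_2<\dots<s_{2^{K+1}}$ such that a stable $N$-periodic linear quantizer attains $\Eo=1$ at $s_i$ for odd $i$, while $\Eo>1$ at $s_i$ for even $i$.

\textup{(ii)} Suppose that a formula of size $S$ and depth $D$ returns $\Eo$ for every $P(s)$, or returns for every $P(s)$ the coefficients of a quantizer that is optimal among the stable $N$-periodic linear ones. Then $D^2\log S\ge cN$ for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
\textit{Step 1: The pattern.}
Define bases of $\R^2$ by
\[
\va_0=(\tfrac12,0)^\top,\quad \vb_0=(0,\tfrac12)^\top,\quad
\va_{l+1}=\tfrac1{16}(\va_l-\vb_l),\quad \vb_{l+1}=\tfrac18(\va_l+\vb_l).
\]
The dual bases of row vectors satisfy $\va^*_{l+1}=8(\va_l^*-\vb_l^*)$ and $\vb^*_{l+1}=4(\va_l^*+\vb_l^*)$. Let $\lambda\in(0,4)^2$ be a parameter. The pairs $(\bar g_k,p_k)$ are listed \emph{backward in time}, from $k=N-1$ to $k=2$. The first two are $(1-\lambda_1/4,\,2\va_0)$ and $(1-\lambda_2/4,\,2\vb_0)$. They are followed by the stages $l=0,\dots,K-1$, each of six pairs:
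\begin{equation}\label{eq:stage}
(0,\va_l+\vb_l),\quad(1,\va_l),\quad(1,\vb_l),\quad
\big(0,\tfrac12(\va_l-\vb_l)\big),\quad(1,\tfrac12\va_l),\quad(1,\tfrac12\vb_l).
\end{equation}
Steps 2 and 3 show that a stage acts through the map
\[
G(f):=\big(8(f_1+f_2-2),\ \ 4(f_1+f_2+2\min\{f_1,f_2\}-3)\big),
\]
which satisfies $G(f+t\one)=G(f)+16t\one$. The index $l$ is dropped within a stage.

\textit{Step 2: A necessary condition.}
Let a quantizer be $\delta$-good. In this step, $\preceq$ denotes an inequality up to an added multiple of $\delta$ whose coefficient depends only on $K$. Since $h_N(\va_0^*)\preceq2$, \eqref{eq:h} gives
\[
h_{N-2}(\va_0^*)\preceq2+2(\lambda_1/2-1)=\lambda_1 ,
\]
and likewise $h_{N-2}(\vb_0^*)\preceq\lambda_2$.

Let $h$, $h'$, $h''$ be the seminorms reached after zero, three and six pairs of \eqref{eq:stage}. Suppose that $h(\va^*)\preceq f_1$ and $h(\vb^*)\preceq f_2$. By \eqref{eq:h}, $h'(\omega)\preceq h(\omega)+|\omega(\va+\vb)|-|\omega\va|-|\omega\vb|$ for the rows $\omega$ used here. Hence
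\[
h'(\va^*)\preceq f_1,\qquad h'(\vb^*)\preceq f_2,\qquad h'(\va^*-\vb^*)\preceq f_1+f_2-2 .
\]
Because $\va^*+\vb^*=2\va^*-(\va^*-\vb^*)=2\vb^*+(\va^*-\vb^*)$, it follows that
\[
h'(\va^*+\vb^*)\preceq2\min\{f_1,f_2\}+f_1+f_2-2 .
\]
The last three pairs add $\frac12(|\omega(\va-\vb)|-|\omega\va|-|\omega\vb|)$. This is $0$ at $\omega=\va^*-\vb^*$ and $-1$ at $\omega=\va^*+\vb^*$. Thus $(h''(\va^*_{l+1}),h''(\vb^*_{l+1}))\preceq G(f)$. Seminorms are nonnegative, so the existence of a $\delta$-good quantizer implies
\begin{equation}\label{eq:nec}
G^K(\lambda)\ge-c_K\delta\,\one
\end{equation}
for a constant $c_K>0$ that depends only on $K$.

\textit{Step 3: A sufficient condition.}
An allocation can be built backward in time from a \emph{stock} of vectors. The stock starts with less than one unit of each coordinate vector, which accounts for the residuals $\mathbf r_k$. Phase $k$ writes $\bar g_kp_k$ as a combination of vectors in the stock and withdraws the absolute value of each coefficient. It then deposits $1-\bar g_k$ units of $p_k$. One unit of $tp$ is interchangeable with $|t|$ units of $p$. If the stock is never overdrawn, the coefficients form an allocation.

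Let $\mu>0$ and $\lambda\ge2\mu\one$. Start with $2-\mu$ units of each of $\va_0$ and $\vb_0$. For $i=1,2$, the $i$-th pair withdraws $2-\lambda_i/2$ of these units and deposits $\lambda_i/2$. This leaves the amounts $\lambda-\mu\one$ of $(\va_0,\vb_0)$.

Suppose that a stage starts with amounts $f$ of $(\va,\vb)$ in the open set
\[
\Omega:=\{f:\ 0<\min\{f_1,f_2\}<1,\ \ 2<f_1+f_2<\tfrac52,\ \ G(f)>0\}.
\]
Let $f_1\le f_2$; the other case follows by exchanging $\va$ and $\vb$. Put $r:=f_1+f_2-2$. The stage deposits one unit of $\va+\vb$ and then uses
\[
\va=f_1\va+(1-f_1)(\va+\vb)-(1-f_1)\vb,\qquad \vb=1\cdot\vb .
\]
It next deposits half a unit of $\va-\vb$ and uses
\[
\tfrac12\va=\tfrac14(\va+\vb)+\tfrac14(\va-\vb),\qquad
\tfrac12\vb=r\vb+(\tfrac14-\tfrac r2)(\va+\vb)-(\tfrac14-\tfrac r2)(\va-\vb).
\]
Exactly $f_1$ units of $\va$ and $f_2$ units of $\vb$ are withdrawn. There remain $r/2$ units of $\va-\vb$ and $f_1+r/2-1/2$ units of $\va+\vb$. These are the amounts $G(f)>0$ of $(\va_{l+1},\vb_{l+1})$. An allocation therefore exists if
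\begin{equation}\label{eq:suf}
\lambda\ge2\mu\one\qquad\text{and}\qquad G^l(\lambda-\mu\one)\in\Omega\quad(0\le l<K).
\end{equation}

\textit{Step 4: Folding a parabola.}
Put $\Gamma(s):=((1+s)^2,(1-s)^2)$ and $\Lambda(s):=4|s|-1$. Substitution gives
\[
G(\Gamma(s))=\big(16s^2,\ (2-4|s|)^2\big)=\Gamma(\Lambda(s)),
\]
and $\Gamma(s)\in\Omega$ for $0<|s|<1/2$. The map $\Lambda$ sends each of $[-\frac12,0]$ and $[0,\frac12]$ affinely onto $[-1,1]$. So $[-\frac12,\frac12]$ contains $2^K$ intervals with disjoint interiors that $\Lambda^K$ maps affinely onto $[-1,1]$. Let $s_{2i-1}$ be the midpoint and $s_{2i}$ the right endpoint of the $i$-th interval from the left.

Define $P(s)$ by $\lambda=\Gamma(s)-\mu\one$ with $0<\mu\le1/12$. Then $2\mu\one\le\lambda<4\cdot\one$ for $|s|\le1/2$. At a midpoint, $\Lambda^K(s)=0$, and backward induction gives $0<|\Lambda^l(s)|<1/2$ for $l<K$. Since $\Omega$ is open, $\mu$ can be fixed so that \eqref{eq:suf} holds at all midpoints. At an endpoint, $\Lambda^K(s)=\pm1$, so
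\[
G^K(\lambda)=\Gamma(\pm1)-16^K\mu\one
\]
has a component equal to $-16^K\mu$. Fix $\delta\le1$ with $0<c_K\delta<16^K\mu$. By \eqref{eq:nec}, no quantizer is $\delta$-good at an endpoint.

Finally, take $\sigma=0$ for Class~I, or a positive $\sigma$ satisfying Lemma~\ref{lem:good}(i) for Class~II. Take $\epsilon$ small enough for Lemma~\ref{lem:alloc} at all midpoints. The error $1$ is then attained at the midpoints, and $\Eo\ge1+\delta/2$ at the endpoints. This proves (i).

\textit{Step 5: Counting sign changes.}
Run a formula of size $S\ge2$ on $P(s)$. After round $j$, the range of $s$ splits into $n_j$ intervals, some of them single points, with the following property. On each interval, every listed number has constant sign and is a quotient of polynomials in $s$ of degree at most $\Delta_j$, with one common nonvanishing denominator. Initially $\Delta_0=2$ and $n_0\le4S+1\le S^4$.

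On one such interval, round $j+1$ uses fixed polynomials. It appends at most $S$ quotients whose numerators and denominators have degree at most $S\Delta_j$ in $s$. Passing to a common denominator allows $\Delta_{j+1}=(1+S^2)\Delta_j$. Cutting at the zeros of those new numerators that are not identically zero gives
\[
n_{j+1}\le(2S^2\Delta_j+1)\,n_j\le2\Delta_{j+1}n_j .
\]
Hence $\Delta_j\le S^{3j+1}$ and $n_D\le S^{9D^2}$.

If the formula returns $\Eo$, append $\Eo-1$. If it returns an optimal quantizer, append the number that is $1$ when this quantizer is $\delta$-good and $0$ otherwise. By Lemma~\ref{lem:lin}, that test compares $1+\delta$ with sums of absolute values of $O(N^2)$ polynomials of degree $O(N)$ in the listed numbers. By Lemma~\ref{lem:good}(i) and Step~4, it succeeds at the midpoints and fails at the endpoints.

In both cases the new number has different signs at consecutive points $s_i$. Since $S\ge N$, the extended formula has size $S'=O(S^2)$ and depth $D'=D+O(1)$. Thus $2^{K+1}\le(S')^{9D'^2}$, which proves (ii).
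\end{proof}

\begin{remark}[Spectral data do not help]
Changing $s$ only rescales the input at two phases. The poles, the zeros and the subspaces $\mathcal V_k$ are the same for all $P(s)$. Since formulas may contain arbitrary real constants, the bound remains valid if these data are supplied for free.
\end{remark}

\subsection{Order of Optimal Quantizers for Defect Two}

\begin{theorem}\label{thm:order}
For every even $N\ge6$, each of Classes I and II contains an $N$-periodic plant with $\Eo=\gm=1$ and the following two properties. A stable $N$-periodic linear quantizer of order $N/2-1$ attains $\Eo$. Every stable linear quantizer with $E(Q)\le1+N^{-3}$, periodic or not, has order at least $N/2-1$.
\end{theorem}

\begin{proof}
Put $m=N/2-1$, $\delta=1/(4m^3)$, and $\mathbf n_j=(\cos(\pi j/m),\sin(\pi j/m))^\top$ for $1\le j\le m$. Give phase $1+j$ the pair $(1,16m^2\mathbf n_j)$, and phase $1+m+j$ the pair $(0,16m^2\mathbf n_j)$. The entries $t_{1+m+j,\,1+j}=1$ form an allocation with zero residuals. Lemma~\ref{lem:alloc} gives the first property for small $\epsilon$.

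Take $\sigma=0$, or a positive $\sigma$ satisfying Lemma~\ref{lem:good}(i). Since $N^{-3}\le\delta/2$, a stable linear quantizer with $E(Q)\le1+N^{-3}$ is $\delta$-good. Let $-W_{ij}$ be the coefficient of $w(1+j)$ in $e(2+m+i)$, for $1\le i,j\le m$. By \eqref{eq:lin}, $W$ factors through the state $\chi(m+2)$, so $n_\chi\ge\operatorname{rank}W$. It remains to show that $W$ is nonsingular.

Lemma~\ref{lem:lin} turns $\delta$-goodness into three bounds. Each row of $W$ has absolute sum at most $1+\delta$. In $e(2+i)$, $1\le i\le m$, the coefficient of $w(1+i)$ is $1$, so the other coefficients have absolute sum at most $\delta$. Finally, if $\mathbf z_j$ is the coefficient of $w(1+j)$ in $z(N)$, then
\[
\sum_j|\mathbf n_j^\top\mathbf z_j|\le2(1+\delta)\le4=16m^2\cdot m\delta .
\]
Expanding $\sum_j\mathbf n_j^\top\mathbf z_j/(16m^2)$ by \eqref{eq:readout} now gives
\[
\sum_{i,j}W_{ij}\,\mathbf n_i^\top\mathbf n_j\ge m(1-2\delta).
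\]
Put $\Sigma:=\sum_{i\ne j}|W_{ij}|$. For $i\ne j$, one has $|\mathbf n_i^\top\mathbf n_j|\le\cos(\pi/m)\le1-2/m^2$. Therefore
\[
\operatorname{tr}W+(1-2/m^2)\Sigma\ge m(1-2\delta),\qquad \operatorname{tr}W+\Sigma\le m(1+\delta).
\]
Subtracting gives $\Sigma\le\frac32m^3\delta=\frac38$. Each diagonal entry then satisfies
\[
W_{ii}\ge\operatorname{tr}W-(m-1)(1+\delta)\ge1-3m\delta-\tfrac38\ge\tfrac7{16}>\Sigma .
\]
So $W$ is strictly diagonally dominant, and $n_\chi\ge m$.
\end{proof}

\subsection{Numerical Example}

Theorem~\ref{thm:one} is applied to the 3-periodic example of \citet{Ok26},
\begin{gather*}
A_0=\begin{bmatrix}0&1\\-0.5&0.8\end{bmatrix},\quad
A_1=\begin{bmatrix}0.3&0.5\\-0.4&0.6\end{bmatrix},\quad
A_2=\begin{bmatrix}0.2&0.4\\-0.3&0.5\end{bmatrix},\\
B_0=[0\ \ 1]^\top,\quad B_1=B_2=[0.5\ \ 1]^\top,\quad C_1=[0.5\ \ 1],\quad C_2=[1\ \ 0.5],
\end{gather*}
with only $C_0$ changed. The reduction \eqref{eq:two} with $\ell_k=[0\ \ 1]$ gives $(a_k)=(0.5,0.35,0)$, $(b_k)=(0.2,0.325,1)$, $c_0=0.5$ and $c_1=1$. Also $g_0=g_1=1$, so that $\alpha_0=0.4$ and $\alpha_1=0.025$.

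\textit{An unstable zero:}
Let $C_0=[1\ \ {-0.495}]$. Then $g_2=0.005$ and the zero multiplier is $-2$, so $Q^*$ is unstable. Nevertheless $\Eo=\gm=1$, with $(R_k)=(1,0.6,0.34)$ and $(\theta_k)=(-0.5,-1,0)$. The quantizer \eqref{eq:Q} agrees with $Q^*$ at phases $0$ and $1$, and uses the feedback $[0.3\ \ {-0.5}]$ at phase $2$.

\textit{A vanishing gain:}
Let $C_0=[3\ \ {-1.5}]$. Then $g_2=0$ and $c_2=3$, so $Q^*$ is undefined. For $j=2,1,0,-\infty$, the pairs $(X_{2,j},Y_{2,j})$ are $(0.325,0)$, $(0.655,0.325)$, $(0.67,0.33)$ and $(0.66,0.33)$. The maximum in \eqref{eq:formula} occurs at $j=0$, and $\Eo=201/199$.

\section{Discussion}\label{sec:disc}

The threshold has a geometric explanation. A phase with a small gain does not use the whole permitted error, and the remainder can pay for earlier rounding errors that cannot be cancelled outright. For defect one, these outstanding errors lie on a line. It is optimal to pay for them as early as possible, and one scalar records them. For defect two, the quantizer must decide which later phase pays for which direction. Theorem~\ref{thm:order} shows that it may have to remember each rounding error separately, and Theorem~\ref{thm:noform} shows that the decisions can form a long dependent chain.

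The results have the following limits. They concern SISO plants, causal quantizers and an unbounded set of levels. For $n>2$, Theorem~\ref{thm:one} is explicit only after a reduction has been computed. Theorems~\ref{thm:noform} and~\ref{thm:order} are worst-case statements, and particular plants of larger defect may well have simple solutions. Theorem~\ref{thm:noform} concerns exact optimality, and the gap established in its proof is exponentially small in $N$. It does not exclude approximate formulas or iterative methods such as linear programming. Nor does it cover formulas that extract roots of polynomials whose coefficients vary along the family.

\section{Conclusion}\label{sec:conc}

For stabilizable periodic SISO plants, an explicit optimal quantizer of the plant's order exists up to defect one, which includes every second-order plant with nonzero input matrices. Neither the closed form nor the order bound survives at defect two. With three states, two vanishing gains or two unstable zero multipliers can force bounded-depth formulas of exponential size and optimal linear quantizers of order $N/2-1$. Open questions include the multi-input counterpart of \eqref{eq:formula} and the best approximation ratio that closed forms can achieve for defect two.

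\end{document}
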